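\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Dis}{\mathsf D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Transfer Rate of Semantic Security\\
from Classical to Quantum Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when semantic security against classical eavesdroppers implies
semantic security on a memoryless classical-quantum channel $V$.
A security layer is any seeded stochastic encoder placed in front of a
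transmission code. The transfer rate $\Gamma(V)$ is the infimum of all $C$
such that exponentially small leakage against every $nC$ nats of classical
information implies security on $n$ uses of $V$, for every layer and every code.
We determine $\Gamma(V)$ for all finite input alphabets $\X$, by a multi-letter
formula. For binary input and finite-dimensional output, it equals the Holevo
capacity if and only if the two states commute. For pairwise distinct pure
states, however close, it takes the largest possible value $\ln|\X|$.
For coherent-state signals of mean photon number $E$ in thermal noise of mean
photon number $N$, it is exactly $\ln\bigl(1+E/\sqrt{N(N+1)}\bigr)$.
The layers which show that these rates cannot be lowered are in general not
mosaics. For weak binary signals around a full-rank state, mosaics attain the
transfer rate to leading order.
\end{abstract}

\tableofcontents

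\section{Introduction}

On a wiretap channel \cite{Wy,CK}, a message has to reach its receiver while
remaining hidden from an eavesdropper. The secrecy capacity for quantum outputs
was found in \cite{CWY,De}. Semantic security \cite{BTV} asks that the leakage
be small for every distribution of the message.

A modular wiretap code consists of a transmission code and a classical security
layer in front of it. Wiese and Boche \cite{WB} built such layers from mosaics
of combinatorial designs. Boche, Cai and Wiese \cite{BCW} showed that the same
layers protect against quantum eavesdroppers, and they stressed that the layer
can be installed in software above an unchanged physical layer. Another family
of layers was carried over to quantum channels in \cite{BCDFW}. In both cases
the proof was redone from the structure of the particular functions.

This raises a general question. Suppose that a layer is known to be secure
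against \emph{every} classical eavesdropper who learns $nC$ nats about its
output. On which memoryless quantum wiretap channels $V$ can it be trusted?
If $V$ is classical, it suffices that its capacity be below $C$, whatever the
transmission code. One might expect the Holevo capacity $C(V)$ to play the same
role in general. We call the true threshold the \emph{transfer rate}
$\Gamma(V)$. Throughout, a layer may be any seeded stochastic encoder, and
classical security means exponentially small leakage. Our results are as follows.

\begin{enumerate}
\item For a finite input alphabet $\X$,
\[
\Gamma(V)=\max_P\ \min_{W\succeq V}\chi(P;W).
\]
Here $W$ runs over the classical channels that are less noisy than $V$ at every
block length. Above this rate, all layers remain secure with all codes. Below
it, there is a classically secure layer whose whole message the quantum
eavesdropper decodes (Theorem \ref{main}).

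\item Let the output be finite-dimensional. Then $\Gamma(V)>C(V)$ as soon as a
capacity-achieving input uses two noncommuting states. Moreover,
$\Gamma(V)=\ln|\X|$ if and only if the supports of the states have pairwise
trivial intersections (Theorem \ref{ends}). Thus a layer can withstand
arbitrary classical leakage of $0.99n$ bits about its $n$ output bits, and be
broken by a fixed qubit channel of arbitrarily small capacity.

\item For coherent-state signals of mean photon number at most $E$ in thermal
noise $N$, both measured at the eavesdropper,
\[
\Gamma=\ln\Bigl(1+\frac{E}{\sqrt{N(N+1)}}\Bigr)
\]
for all $E>0$ and $N\ge0$ (Theorem \ref{boson}). The quantum eavesdropper costs
exactly as much as a classical Gaussian one of noise power $\sqrt{N(N+1)}$.
For pure loss, $N=0$, no finite classical rate suffices.
\end{enumerate}
For binary input and finite-dimensional output we also give single-letter
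bounds. They agree to leading order for weak signals around a full-rank state,
and the lower one is realized by mosaics.

The closest earlier work concerns extractors. Gavinsky, Kempe, Kerenidis, Raz
and de Wolf \cite{GKKRW} gave one that withstands about $\sqrt n$ classical
bits but not $O(\log n)$ qubits. Their adversary prepares a state from the whole
string, whereas our channel is fixed in advance and acts on single letters.
General positive results need short outputs or an error that is exponentially
small in the amount of leakage \cite{KT,BFS}. Huang and Shi \cite{HS} found
quantum side information of small size that cannot be prepared from almost
complete classical side information, which rules out a proof by simulation.
The order $\succeq$ is the regularized less noisy order \cite{KM,Wa,HRS};
see \cite{Hi} for recent work on such orders. Tikku, Berta and Renes \cite{TBR}
used the parity of two letters to show that its regularization is needed even
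when one channel is classical. Our Lemma \ref{product} develops their test.

The main step in our converse passes from memoryless classical eavesdroppers to
arbitrary ones. We plant a short wiretap codeword at positions named by the
seed, and show that every bounded leakage acts on these positions almost like a
memoryless channel \emph{of the same rate}. This is in the spirit of sampling
\cite{NZ} and presampling \cite{CDGS}. For upper bounds on $\Gamma$ we write
quantum states as mixtures of operators that need not be positive, and apply
Lieb's concavity theorem. We use the quantum $\chi^2$ form whose good behavior
under tensor products was exploited in \cite{CL}.

\section{Basic Notations and Definitions}

\subsection{Communication Scenarios}\label{basic}

Logarithms are natural, and $h$ is the binary entropy. A quantity is
\emph{exponentially small} if it is at most $e^{-cn}$ for some $c>0$ and all
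large $n$.

A classical-quantum channel $V$ assigns to each $x\in\X$ a state $V(x)$ on a
separable Hilbert space. The alphabet is finite except in Section
\ref{thermal}. We write $V^k$ for $V^{\otimes k}$ and $V(Q)=\sum_xQ(x)V(x)$.
The Holevo information for the input law $Q$ is $\chi(Q;V)$, and
$C(V)=\max_Q\chi(Q;V)$. For a finitely valued pair $(U,X^k)$, let $I(U;V^k)$
be the mutual information between $U$ and the output of $V^k$ on input $X^k$.
The same notation is used for classical channels $W$, whose output alphabets
may be infinite.

\begin{definition}
For a classical channel $W$, we write $W\succeq V$ if
$I(U;W^k)\ge I(U;V^k)$ for all $k$ and all finitely valued $(U,X^k)$.
\end{definition}

Since $I(U;V^k)=\chi(P_{X^k};V^k)-\Ex\,\chi(P_{X^k|U};V^k)$, this says that
$Q\mapsto\chi(Q;W^k)-\chi(Q;V^k)$ is concave for every $k$.
We need the following standard facts.

\emph{Continuity.} Let $A$ be classical with values in $\A$. Changing the state
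of $AZ$ by $\epsilon$ in trace norm changes $I(A;Z)$ by
$O(\epsilon\ln|\A|+\sqrt\epsilon)$ \cite{Wi}. In particular, $\chi(P;W)$ is
continuous in $P$, uniformly in $W$.

\emph{Compactness.} Identify a classical channel with the law of its posterior
vector under the uniform input. These laws form a weakly compact set.
Each $I(U;W^k)$ is continuous on it, being the integral of a continuous
function against the $k$th power of the law. Hence $\{W:W\succeq V\}$ is
compact. It contains the noiseless channel.

\emph{A quadratic form.} For a state $\rho$, a bounded operator $O$ and a
Hermitian trace-class operator $\Delta$, put
\[
G_\rho(O)=\tr\bigl(\rho^{1/2}O^*\rho^{1/2}O\bigr),\qquad
K(\Delta,\rho)=\sup_{O=O^*}\bigl\{2\tr\Delta O-G_\rho(O)\bigr\}.
\]
By the theorems of Lieb and Uhlmann \cite{Li,Uh}, $G_\rho(O)$ is concave in
$\rho$, and $G_\rho(\N^*(O))\le G_{\N(\rho)}(O)$ for every quantum channel
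$\N$. So $K$ does not increase under channels. As a supremum of continuous
functions, $K$ is lower semicontinuous in trace norm. A \emph{truncation} is a
channel $\rho\mapsto\Pi\rho\Pi+\tr((1-\Pi)\rho)|0\rangle\langle0|$, where
$\Pi$ is a projection of finite rank. Truncations converge pointwise to the
identity as $\Pi\uparrow1$.

\emph{Second derivatives.} Let $X\sim Q$, let $g$ be real with $\Ex g(X)=0$,
and put
\begin{equation}\label{tangent}
\rho=V(Q),\qquad \Delta=\Ex[g(X)V(X)],\qquad
H_V(Q,g)=-\frac{d^2}{d\epsilon^2}\Big|_{\epsilon=0}\chi((1+\epsilon g)Q;V).
\end{equation}
For a classical channel with output $Y$, one has
$H_W(Q,g)=\Ex\bigl[\Ex[g(X)|Y]^2\bigr]$. In finite dimension, in an eigenbasis
of $\rho$ and with sums over its nonzero eigenvalues,
\begin{equation}\label{means}
H_V(Q,g)=\sum_{i,j}|\Delta_{ij}|^2
\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}
\ \le\ \sum_{i,j}\frac{|\Delta_{ij}|^2}{\sqrt{\lambda_i\lambda_j}}
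=K(\Delta,\rho).
\end{equation}
The first quotient is $1/\lambda_i$ if $\lambda_i=\lambda_j$. The logarithmic
mean of distinct numbers exceeds their geometric mean, so equality holds
exactly if $\Delta$ and $\rho$ commute.

Finally, let
\[
\varphi(y)=\ln2-h\Bigl(\frac{1-\sqrt y}2\Bigr)
=\sum_{j\ge1}\frac{y^j}{2j(2j-1)},\qquad 0\le y\le1.
\]
This function is increasing and convex, and $y/2\le\varphi(y)\le y$.
A uniform sign $U$ satisfies $I(U;Y)=\Ex\,\varphi(\Ex[U|Y]^2)$.

\subsection{Mosaics of Combinatorial Designs}

A function $f:\mathcal S\times\M\to\A$ is the functional form of a mosaic,
whose members are the incidence structures $f^{-1}(\alpha)$. Let
$\omega_{s,\alpha}$ be the uniform law on the block $\{x:f(s,x)=\alpha\}$,
and write $\omega(F)$ for the mean of $F$ under $\omega$.

Suppose that all members are balanced incomplete block designs (BIBDs) with
block size $M$. In each member, let a point lie in $r$ blocks and a pair of
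points in $\lambda$ blocks. For uniform $S$ and $X$, counting pairs gives
\begin{equation}\label{bibd}
\Ex\,\omega_{S,\alpha}(F)=\Ex F(X),\qquad
\Var\omega_{S,\alpha}(F)=\frac{r-\lambda}{rM}\Var F(X)\le\frac{\Ex F(X)^2}M .
\end{equation}
Such mosaics exist on $\M=\mathbb F_q^t$ for all $M=q^j$ with $0<j<t$
\cite[Section 4]{BCW}.

\subsection{Modular Codes}

\begin{definition}
A \emph{security layer} consists of finite sets $\mathcal S,\A,\M$, a
stochastic encoder from $\mathcal S\times\A$ to $\M$, and a decoder
$f:\mathcal S\times\M\to\A$. The seed $S$ is uniform, public and independent
of the message. The error is the largest probability, over messages, of
decoding wrongly from the seed and the encoder's output. The \emph{leakage}
to a channel $T$ with input set $\M$ and output $Z$ is
\[
L(T)=\max_{P_A}I(A;Z|S).
\]
\end{definition}

A mosaic gives the layer with encoder $\omega_{s,\alpha}$. If the transmission
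code has the encoder $c:\M\to\X^n$, the eavesdropper's channel is $V^n\circ c$.

\begin{definition}
A sequence of layers is \emph{$C$-secure} if $\ln|\A_n|=O(n)$, the error tends
to zero, and $L(\Lambda)$ is exponentially small uniformly over all maps
$\Lambda$ on $\M_n$ with at most $e^{nC}$ values.

The \emph{transfer rate} $\Gamma(V)$ is the infimum of all $C\ge0$ such that
$L(V^n\circ c_n)\to0$ for every $C$-secure sequence and all maps
$c_n:\M_n\to\X^n$.
\end{definition}

\section{Main Results}

\subsection{The Transfer Rate}

\begin{theorem}\label{main}
For every classical-quantum channel $V$ with finite input alphabet,
\[
\Gamma(V)=\max_P\ \min_{W\succeq V}\chi(P;W).
\]
If $C>\Gamma(V)$, then $L(V^n\circ c_n)$ is exponentially small for every
$C$-secure sequence and all $c_n$. If $0\le C<\Gamma(V)$, there is a $C$-secure
sequence with $\M_n=\X^n$ and $\ln|\A_n|=\Omega(n)$ for which a uniform message
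can be decoded, with error tending to zero, from the seed and the output of
$V^n$.
\end{theorem}

The proof uses three lemmas. The first is the usual simulation of a channel by
rejection sampling (cf.\ \cite{HJMR}).

\begin{lemma}\label{sim}
Let a $C$-secure sequence and classical channels $T_n$ on $\M_n$ be given.
Suppose there are $\delta>0$ and laws $R_n$ such that, under $T_n(\cdot|x)$,
the density $dT_n(\cdot|x)/dR_n$ exceeds $e^{n(C-\delta)}$ with exponentially
small probability, uniformly in $x$. Then $L(T_n)$ is exponentially small.
\end{lemma}

\begin{proof}
Draw $\lfloor e^{nC}\rfloor-1$ independent samples from $R_n$. Accept each with
probability $\min\{1,e^{-n(C-\delta)}dT_n(\cdot|x)/dR_n\}$, and report the first
accepted index or a failure. The failure probability is doubly exponentially
small, and the law of the accepted sample is exponentially close to
$T_n(\cdot|x)$. Given the samples and the coins, the report is a function of
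$x$ with at most $e^{nC}$ values. The claim follows from $C$-security and
continuity.
\end{proof}

Let $P$ have full support on $\X$, and put $\mu=P^n$. To \emph{plant} a word
$y\in\X^\ell$ means to choose a uniform tuple $J=(J_1,\dots,J_\ell)$ of
distinct positions in $[n]$, to set $X_J=y$, and to draw the other letters of
$X\in\X^n$ independently from $P$. The tuple $J$ will be part of the seed.

\begin{lemma}\label{plant}
Let $0\le C<C'$ and $\eta>0$. For every sufficiently small $\gamma>0$ there is
$c>0$ such that the following holds for large $n$ and
$\gamma n/2\le\ell\le\gamma n$. Let $\Lambda$ be a map on $\X^n$ with at most
$e^{nC}$ values. Then $\X^n$ can be partitioned into a remainder and classes
$B$, with $\Lambda$ constant on each class, and there are channels
$W_B$ from $\X$ to $[n]$ with $\chi(P;W_B)\le C'$, such that for every planted
word $y$
\[
T'(B,j|y):=\min\bigl\{\Pr(X\in B,J=j\,|\,y),\
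e^{\eta\ell}\mu(B)W_B^\ell(j|y)\bigr\}
\]
satisfies $\sum_B\sum_{j\in[n]^\ell}T'(B,j|y)\ge1-e^{-cn}$.
\end{lemma}

\begin{proof}
Let $p_0=\min_aP(a)$. We choose $\xi$ small, then $\theta$ small in terms of
$\xi$, then any $\gamma\le\xi$ with $\gamma\ln(1/p_0)\le\theta/2$.
Constants in $O(\cdot)$ depend only on $P$.

\emph{Step 1: stable sets.} Represent $x$ by the array $e(x)_{i,a}=1[x_i=a]$,
with the norm $\|z\|^2=\frac1n\sum_{i,a}z_{i,a}^2$. Let $\mu_B$ be $\mu$
conditioned on $B$, and let $\bar e(B)$ be the mean of $e$ under $\mu_B$.
Its rows are the marginals of $\mu_B$. Call $B$ \emph{stable} if
$\|\bar e(B')-\bar e(B)\|\le\xi$ for all $B'\subset B$ with
$\mu_B(B')\ge e^{-\theta n}$.

We claim that every nonempty set has a stable subset of relative measure at
least $(\xi^2e^{-\theta n}/8)^{8/\xi^2}$. Let $z$ and $\varrho\le1$ be the
center and radius of the smallest ball containing $e(B)$. If $B$ is not
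stable, then either $B$ itself or a violating subset has its mean at distance
more than $\xi/2$ from $z$. Call this set $B'$. Then
\[
\Ex_{\mu_{B'}}\|e-\bar e(B')\|^2
=\Ex_{\mu_{B'}}\|e-z\|^2-\|\bar e(B')-z\|^2\le\varrho^2-\xi^2/4 .
\]
By Markov's inequality, a part of $B'$ of relative measure at least $\xi^2/8$
lies in a ball of squared radius $\varrho^2-\xi^2/8$. Replace $B$ by this part.
This can happen at most $8/\xi^2$ times, which proves the claim.

\emph{Step 2: the partition.} Put into the remainder all words whose type
differs from $P$ by more than $\xi$ at some letter. Their measure is at most
$e^{-\theta n}$. From the rest of each fiber of $\Lambda$, remove the stable
subsets given by Step 1, as long as what is left has measure at least
$e^{-n(C+\theta)}$. The removed sets are the classes, and the leftovers join the
remainder. Thus the remainder has measure at most $2e^{-\theta n}$, and each
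class has $\mu(B)\ge e^{-n(C+\xi)}$.

For a class $B$ define
\[
\pi_i=(1-\xi)\bar e(B)_i+\xi P,\qquad \bar\pi=\frac1n\sum_i\pi_i,\qquad
W_B(i|a)=\frac{\pi_i(a)}{n\bar\pi(a)} .
\]
By convexity and superadditivity of relative entropy,
\[
\chi(\bar\pi;W_B)=\frac1n\sum_iD(\pi_i\|\bar\pi)
\le\frac1n\sum_iD(\pi_i\|P)\le\frac1nD(\mu_B\|\mu)\le C+\xi .
\]
Since $|\bar\pi(a)-P(a)|\le\xi$, we get $\chi(P;W_B)\le C'$ for small $\xi$.

\emph{Step 3: domination.} Fix $y$. For a tuple $j$ of distinct positions,
\[
T(B,j|y):=\Pr(X\in B,J=j\,|\,y)
=\frac{\mu(B)\,\mu_B(x_j=y)}{n(n-1)\cdots(n-\ell+1)\,P^\ell(y)},
\]
and $T=0$ for other tuples. Call $(B,j)$ \emph{good} if
$\mu_B(x_j=y)\ge e^{-\theta n}$. The remainder and the pairs that are not good
have total probability at most
$3e^{-\theta n}p_0^{-\ell}\le3e^{-\theta n/2}$.

Write $\mu_B(x_j=y)=\prod_{b\le\ell}\nu^{(b)}_{j_b}(y_b)$, where $\nu^{(b)}$
is the array of marginals of $\mu_B$ given
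$x_{j_1}=y_1,\dots,x_{j_{b-1}}=y_{b-1}$. For a good pair, stability gives
$\|\nu^{(b)}-\pi\|\le3\xi$. Since $\pi_i(a)\ge\xi p_0$, any array $\nu$ with
$\|\nu-\pi\|\le3\xi$ satisfies
\[
\sum_i\frac{\nu_i(a)^2}{\pi_i(a)}
\le n\Bigl(\bar\pi(a)+6\xi+\frac{9\xi}{p_0}\Bigr)\le nP(a)e^{O(\xi)} .
\]
Summing successively over $j_\ell,j_{\ell-1},\dots,j_1$ yields
\[
\sum_{j:\,(B,j)\text{ good}}\frac{\mu_B(x_j=y)^2}{\prod_b\pi_{j_b}(y_b)}
\le n^\ell P^\ell(y)e^{O(\xi)\ell},
\]
and therefore
\[
\sum_{(B,j)\text{ good}}\frac{T(B,j|y)^2}{\mu(B)W_B^\ell(j|y)}
\le e^{O(\xi)\ell}.
\]
By Markov's inequality, the good pairs with $T\ne T'$ have probability at most
$e^{O(\xi)\ell-\eta\ell}\le e^{-\eta\ell/2}$.
\end{proof}

We now describe the \emph{planted layer}. Fix finitely valued pairs
$(U_t,X_t)$ with $X_t\in\X^k$, and numbers $R_t>0$, for $t=1,\dots,r$.
Put $m=\lfloor\gamma n/(rk)\rfloor$ and $\ell=rkm$. The message set is an
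abelian group $\A$ with $\ln|\A|=O(n)$. The seed consists of $J$ and, for each
$t$, a family $(\omega_{t,b})_{b\in\A}$ of random probability measures on the
words of length $m$ over the alphabet of $U_t$. These $r+1$ parts are
independent. With $U_t^m$ denoting $m$ independent copies, we require for all
real $F$ that
\begin{equation}\label{sampler}
\Ex\,\omega_{t,b}(F)=\Ex F(U_t^m),\qquad
\Var\omega_{t,b}(F)\le e^{-mR_t}\,\Ex F(U_t^m)^2 .
\end{equation}
To encode $\alpha$, choose shares $b_1,\dots,b_r$ uniformly with sum $\alpha$.
Draw $u_t$ from $\omega_{t,b_t}$, and pass its letters through $P_{X_t|U_t}$ to
obtain $y_t\in\X^{km}$. Then plant $y=(y_1,\dots,y_r)$ at $J$.

\begin{lemma}\label{hide}
Let $C<C'$ and $\delta>0$. Suppose that for every classical $W$ with
$\chi(P;W)\le C'$ there is a $t$ with $I(U_t;W^k)\le R_t-2\delta$.
For every sufficiently small $\gamma$, the planted layer then has exponentially
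small leakage, uniformly over all maps with at most $e^{nC}$ values.
\end{lemma}

\begin{proof}
There is $\beta\in(1,2]$ such that, with $s=1-1/\beta$, all $t$ and all channels
$W'$ with input $U_t$ and finite output satisfy
\begin{equation}\label{gallager}
\sum_w\bigl(\Ex\,W'(w|U_t)^\beta\bigr)^{1/\beta}\le e^{s(I(U_t;W')+\delta)} .
\end{equation}
Indeed, let $\zeta$ be the density of the joint law of input and output with
respect to the product of the marginals. By Jensen's inequality the left side
is at most $(\Ex\zeta^\beta)^{1/\beta}$, with the mean taken under the product.
The density $\zeta$ has a bound independent of $W'$, and
$(\zeta^\beta-\zeta)/(\beta-1)\to\zeta\ln\zeta$ uniformly on bounded sets.
Hence $\Ex\zeta^\beta\le1+(\beta-1)(I(U_t;W')+\delta)$ for $\beta$ near $1$.

Next we interpolate, as in \cite{CG}. By (\ref{sampler}), the linear map
$F\mapsto\omega_{t,b}(F)-\Ex F(U_t^m)$ has norm at most $2$ between the $L^1$
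spaces and at most $e^{-mR_t/2}$ between the $L^2$ spaces. The Riesz--Thorin
theorem gives
\begin{equation}\label{rt}
\Ex\bigl|\omega_{t,b}(F)-\Ex F(U_t^m)\bigr|
\le2e^{-smR_t}\bigl(\Ex|F(U_t^m)|^\beta\bigr)^{1/\beta}.
\end{equation}

Given $\Lambda$, apply Lemma \ref{plant} with $\eta=s\delta/(2rk)$. For a class
$B$, choose $t=t(B)$ with $I(U_t;W_B^k)\le R_t-2\delta$. Fix the shares and all
$y_{t'}$ with $t'\ne t$. These are independent of the $t$th family. Put
$F_j(u)=\Ex[T'(B,j|y)\,|\,u_t=u]$. We have
$0\le T'\le e^{\eta\ell}\mu(B)W_B^\ell$, and in $W_B^\ell$ the factors
belonging to $t'\ne t$ sum to one. So (\ref{rt}) and (\ref{gallager}) give
\[
\sum_j\Ex\bigl|\omega_{t,b_t}(F_j)-\Ex F_j(U_t^m)\bigr|
\le2\mu(B)e^{\eta\ell-sm\delta}=2\mu(B)e^{-sm\delta/2}.
\]

Now consider the joint law of the seed and the class, given $\alpha$. First
replace $T$ by $T'$ and drop the remainder. Then, within each class $B$, draw
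$u_{t(B)}$ from the law of $U_{t(B)}^m$. The total $L^1$ error is at most
$e^{-cn}+2e^{-sm\delta/2}$. The resulting measure does not depend on $\alpha$:
in each class only $r-1$ shares enter, and these are uniform and independent.
Since the class determines $\Lambda(X)$, continuity finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Gamma'$ be the max-min. Both extrema exist by Section \ref{basic}.

Suppose that $C-3\delta>\Gamma'$ with $\delta>0$. For each $P$ choose
$W_P\succeq V$ with $\chi(P;W_P)\le\Gamma'$. Let $R_P$ be its output law for a
mixture of $P$ with a sufficiently small amount of the uniform law. Then
\[
\sum_aP'(a)D(W_P(\cdot|a)\|R_P)<C-3\delta
\]
for all $P'$ in a neighborhood of $P$. Cover the simplex by finitely many such
neighborhoods, indexed by $\iota$. On input $x$, let $T_n$ output the first
$\iota$ whose neighborhood contains the type of $c_n(x)$, together with
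$Y\sim W_\iota^n(\cdot|c_n(x))$. Let $R_n$ choose $\iota$ uniformly and then
$Y\sim R_\iota^n$. The single-letter likelihood ratios are bounded, so
Chernoff's bound verifies the hypothesis of Lemma \ref{sim}. Let $Z$ be the
output of $V^n\circ c_n$. Applying $W_\iota\succeq V$ conditionally on
$(\iota,S)$ gives
\[
I(A;Z|S)\le I(A;\iota|S)+I(A;Z|\iota,S)\le I(A;\iota,Y|S)\le L(T_n).
\]
This is exponentially small.

Now let $C<\Gamma'$. Choose $P$ of full support and $C'$ with
\begin{equation}\label{gap}
C<C'<\min_{W\succeq V}\chi(P;W).
\end{equation}
No $W$ in the compact set $\{\chi(P;W)\le C'\}$ satisfies $W\succeq V$.
So for each such $W$ there are $k$, $(U,X^k)$, $R$ and $\delta>0$ with
\[
I(U;W^k)+2\delta<R<I(U;V^k)-2\delta .
\]
We may take the law of $U$ rational. The condition is open in $W$, so finitely
many triples $(U_t,X_t,R_t)$ suffice. Padding with fixed letters gives them a
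common $k$, and we take the smallest $\delta$.

Let $\A$ be cyclic of order $\lfloor e^{m\delta}\rfloor$. For each $t$ and $b$,
independently, let $\omega_{t,b}$ be the empirical measure of
$\lceil e^{mR_t}\rceil$ independent copies of $U_t^m$. These are functions of a
uniform seed and satisfy (\ref{sampler}). Lemma \ref{hide} bounds the classical
leakage.

For fixed $t$, all these words together form a random code of rate
$R_t+\delta+o(1)$. This is below $I(U_t;V^k)\le I(U_t;X_t)$. The mean error of
such a code tends to zero on a memoryless classical or classical-quantum
channel whenever its rate is below the mutual information \cite{HN}.
So the receiver recovers $b_t$ from $y_t$, and by symmetry the error is the
same for all values of $b_t$. The eavesdropper recovers $b_t$ from the outputs
of $V$ at the positions carrying $y_t$. Both add up the shares and obtain
$\alpha$.
\end{proof}

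The construction works for every $P$ of full support satisfying (\ref{gap}),
and for every sufficiently small $\gamma$. We will use this below.

\subsection{Commuting States and Pure States}

We first derive one necessary and one sufficient condition for $W\succeq V$.

\begin{lemma}\label{product}
Use the notation (\ref{tangent}).

(a) Let $V$ have output dimension $d<\infty$, let $|g|\le1$, and let $k$ be
even. Let $X^k\sim Q^k$, and let $U$ be a sign with
$\Ex[U|X^k]=\prod_ig(X_i)$. Then for every classical $W$,
\[
I(U;W^k)\le H_W(Q,g)^k,\qquad
I(U;V^k)\ge\frac{K(\Delta,\rho)^k}{2(k+1)^{d^2}} .
\]

(b) In any dimension, $W\succeq V$ implies $H_W(Q,g)\ge K(\Delta,\rho)$.
\end{lemma}

\begin{proof}
(a) The sign $U$ is uniform, and $\Ex[U|Y^k]=\prod_i\Ex[g(X_i)|Y_i]$.
The first bound follows from $\varphi(y)\le y$.

For the second, assume $K=K(\Delta,\rho)>0$. The states given $U$ are
$\rho^{\otimes k}\pm\Delta^{\otimes k}$. Let $\Delta_0$ be the block-diagonal
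part of $\Delta^{\otimes k}$ with respect to the eigenspaces of
$\rho^{\otimes k}$. Measure in a common eigenbasis of $\Delta_0$ and
$\rho^{\otimes k}$. From $\varphi(y)\ge y/2$ we get
\[
I(U;V^k)\ge\tfrac12\tr\bigl(\Delta_0^2(\rho^{\otimes k})^{-1}\bigr)
=\tfrac12K^k\Pr(\zeta_1+\dots+\zeta_k=0).
\]
Here the $\zeta$'s are independent copies of $\ln(\lambda_i/\lambda_j)$, where
$(i,j)$ has probability $|\Delta_{ij}|^2/(K\sqrt{\lambda_i\lambda_j})$.
Their law is symmetric. The last probability therefore equals the collision
probability of $\zeta_1+\dots+\zeta_{k/2}$, which takes at most $(k+1)^{d^2}$
values.

(b) In finite dimension, rescale $g$, take $k$th roots in (a), and let
$k\to\infty$. In general, apply this to truncations of $V$ and use the lower
semicontinuity of $K$.
\end{proof}

\begin{lemma}\label{quasi}
Let $V$ have finite-dimensional output and any input alphabet. Suppose that a
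bounded measurable family of operators $\tau_w$ satisfies, for all $x$ and $O$,
\begin{equation}\label{lift}
\int\tau_w\,W(dw|x)=V(x),\qquad
\int|\tr O\tau_w|^2\,W(dw|x)\le G_{V(x)}(O).
\end{equation}
Then $W\succeq V$.
\end{lemma}

\begin{proof}
The inequality compares two positive semidefinite quadratic forms in $O$.
Tensor products preserve this order. So (\ref{lift}) also holds for $W^k$,
$V^k$ and $\tau_{w_1}\otimes\dots\otimes\tau_{w_k}$.

Take a finitely supported $Q$ on $\X^k$, and $g,\rho,\Delta$ as in
(\ref{tangent}). For Hermitian $O$ put $F(w)=\re\tr O\tau_w$. Then
$\tr\Delta O=\Ex[g(X)F(Y)]$, and Lieb's theorem gives
$G_\rho(O)\ge\Ex\,G_{V^k(X)}(O)\ge\Ex F(Y)^2$. Hence
\[
2\tr\Delta O-G_\rho(O)\le2\Ex[g(X)F(Y)]-\Ex F(Y)^2\le H_{W^k}(Q,g).
\]
By (\ref{means}), $H_{V^k}\le H_{W^k}$. So $\chi(Q;W^k)-\chi(Q;V^k)$ is
concave in $Q$.
\end{proof}

\begin{theorem}\label{ends}
Let $V$ have finite input alphabet and finite-dimensional output. Then
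$C(V)\le\Gamma(V)\le\ln|\X|$, and the following hold.

(a) If all $V(x)$ commute, then $\Gamma(V)=C(V)$. If some capacity-achieving
input law uses two noncommuting states, then $\Gamma(V)>C(V)$. For binary
input, $\Gamma(V)=C(V)$ thus holds exactly if the two states commute.

(b) $\Gamma(V)=\ln|\X|$ if and only if
$\operatorname{supp}V(x)\cap\operatorname{supp}V(x')=\{0\}$ for all $x\ne x'$.
This includes every family of pairwise distinct pure states.
\end{theorem}

\begin{proof}
If $W\succeq V$, then $Q\mapsto\chi(Q;W)-\chi(Q;V)$ is concave, and it is
nonnegative (take $U=X$). The outer bounds follow from Theorem \ref{main}.

(a) For commuting states take $W=V$. Conversely, let $\Gamma(V)=C(V)$ and let
$P$ achieve the capacity. Then the function above vanishes at $P$ for some
$W\succeq V$. Being concave and nonnegative, it vanishes at every $Q$ supported
in the support of $P$. Let $Q$ be uniform on two letters $x,x'$ of this
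support, and let $g=\pm1$. Lemma \ref{product}(b) gives
$H_V(Q,g)=H_W(Q,g)\ge K(\Delta,\rho)$. So equality holds in (\ref{means}).
Thus $V(x)-V(x')$ commutes with $V(x)+V(x')$, and the two states commute.

(b) Suppose that two supports share a unit vector $v$. Then
$V(x),V(x')\ge\epsilon|v\rangle\langle v|$ for some $\epsilon\in(0,1)$.
Let $W$ report its input, except that $x$ and $x'$ are replaced by a common
symbol with probability $\epsilon$. The output of $V$ can be prepared from that
of $W$. Hence $\Gamma(V)\le C(W)<\ln|\X|$.

Now suppose that all intersections are trivial, and let $W\succeq V$. It
suffices to show that the laws $W(\cdot|x)$ are mutually singular. If two of
them are not, name their inputs $\pm1$ and restrict both channels to these.
Then $W$ is a degraded version of an erasure channel which reveals its input
with some probability $\lambda<1$.

For all small $p>0$, the channel $V$ can be degraded to
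$\psi_\pm=\sqrt{1-p}\,|0\rangle\pm\sqrt p\,|1\rangle$. To see this, use
Jordan's lemma to split the space into orthogonal blocks of dimension at most
two, invariant and irreducible under the two support projections. Measure the
block. The outcome either identifies the input or leaves two distinct pure
states. Two pure states with overlap at most $1-2p$ can be mapped isometrically
to $\psi_\pm\otimes\psi'_\pm$ for suitable $\psi'_\pm$.

Take $k$ large and even, and $p=1/k$. Given $U=0$, let $X^k$ be uniform on the
strings with sum $0$. Given $U=1$, let it be a fixed string with sum $2$.
Let $v$ be the uniform superposition of the $k$ basis vectors containing a
single $1$. Then
\[
\langle v|\psi_{x_1}\otimes\dots\otimes\psi_{x_k}\rangle
=\sqrt{p(1-p)^{k-1}/k}\ \sum_ix_i .
\]
The outcome $v$ is thus impossible under $U=0$, and has probability at least
$k^{-2}$ under $U=1$. The erasure output excludes $U=0$ only if all $k/2+1$
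positive letters are revealed.

For a finite classical channel and $\Pr(U=1)=\epsilon\to0$, the mutual
information divided by $\epsilon\ln(1/\epsilon)$ tends to the probability,
under $U=1$, of the outputs impossible under $U=0$. So $W\succeq V$ forces
$k^{-2}\le\lambda^{k/2+1}$. This is false for large $k$.
\end{proof}

Now let $\X=\{\pm1\}$, with finite-dimensional output. Put
\[
\kappa=K\Bigl(\frac{V(+)-V(-)}2,\frac{V(+)+V(-)}2\Bigr).
\]
Two positive semidefinite matrices can be diagonalized by one congruence.
So we can write $\sqrt{V(x)}=\sum_ia_{x,i}|v_i\rangle\langle v_i|$ with
linearly independent $v_i$ and $a_{x,i}\ge0$. Define the classical channel
\[
W_*(i,j|x)=a_{x,i}\,a_{x,j}\,|\langle v_i|v_j\rangle|^2 .
\]
Matsumoto's reverse test \cite{Ma} uses the same diagonalization for the states
themselves.

\begin{corollary}\label{binary}
For binary input and finite-dimensional output,
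$\varphi(\kappa)\le\Gamma(V)\le C(W_*)$. If $V_\theta(\pm)=\sigma\pm\theta\Delta$
with $\sigma>0$ and $\tr\Delta=0$, then as $\theta\to0$,
\[
\Gamma(V_\theta)=\frac{\theta^2}2
\tr\bigl(\Delta\sigma^{-1/2}\Delta\sigma^{-1/2}\bigr)+o(\theta^2).
\]
\end{corollary}

\begin{proof}
For uniform $Q$ and $g(x)=x$, Jensen's inequality gives
\begin{equation}\label{jensen}
\chi(Q;W)\ge\varphi(H_W(Q,g)).
\end{equation}
With Lemma \ref{product}(b), this proves the lower bound. For the upper bound,
put $\tau_{ij}=|v_i\rangle\langle v_j|/\langle v_j|v_i\rangle$ for the pairs
with nonzero overlap. Their mean under $W_*(\cdot|x)$ is
$\sqrt{V(x)}\sqrt{V(x)}$, and
\[
\sum_{i,j}W_*(i,j|x)|\tr O\tau_{ij}|^2
\le\sum_{i,j}a_{x,i}a_{x,j}|\langle v_j|O|v_i\rangle|^2=G_{V(x)}(O).
\]
So $W_*\succeq V$ by Lemma \ref{quasi}.

For $V_\theta$, the ratios $a_{-,i}/a_{+,i}$ are the eigenvalues of
$V_\theta(+)^{-1/2}V_\theta(-)^{1/2}$. Hence all likelihood ratios of $W_*$ are
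$1+O(\theta)$, and $C(W_*)$ is $(1+o(1))/8$ times the $\chi^2$ divergence of its
two rows. This divergence equals
\[
\tr\bigl[(V_\theta(-)V_\theta(+)^{-1/2})^2\bigr]-1
=4\theta^2K(\Delta,V_\theta(+)).
\]
Both bounds are therefore $\theta^2K(\Delta,\sigma)/2+o(\theta^2)$.
\end{proof}

\subsection{Coherent States in Thermal Noise}\label{thermal}

Let $a$ be the annihilation operator of one mode, and let
$\Dis(x)=\exp(xa^*-\bar xa)$. For $M>-1/2$, the operator
\[
\vartheta_M=\frac1{M+1}\sum_{j\ge0}\Bigl(\frac M{M+1}\Bigr)^j|j\rangle\langle j|
\]
is trace class, with $\tr\vartheta_M\Dis(\xi)=e^{-(M+1/2)|\xi|^2}$ \cite{CaGl}.
For $M\ge0$ it is the thermal state. Consider the channel
$V_N(x)=\Dis(x)\vartheta_N\Dis(x)^*$ with $x\in\mathbb C$. Define
$\Gamma_E(V_N)$ like $\Gamma$, admitting only codewords with
$\sum_i|x_i|^2\le nE$. Write $N_*=\sqrt{N(N+1)}$, and let $\mathcal{CN}(x,v)$
be the circular complex Gaussian law with mean $x$ and variance $v$.

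\begin{theorem}\label{boson}
For $E>0$ and $N\ge0$,
\[
\Gamma_E(V_N)=\ln\Bigl(1+\frac E{\sqrt{N(N+1)}}\Bigr),
\]
where the value for $N=0$ is $+\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $N>0$. Take
\[
W(\cdot|x)=\mathcal{CN}(x,N_*),\qquad
\tau_w=\Dis(w)\vartheta_{N-N_*}\Dis(w)^* .
\]
Note that $-1/2<N-N_*<0$, so $\tau_w$ is not positive. We have
\[
\tr\tau_w\Dis(\xi)=e^{\xi\bar w-\bar\xi w}e^{-(N-N_*+1/2)|\xi|^2}.
\]
Gaussian integration gives $\int\tau_w\,W(dw|x)=V_N(x)$ and
\begin{align*}
\int\overline{\tr\tau_w\Dis(\xi)}\ \tr\tau_w\Dis(\zeta)\ W(dw|0)
&=e^{-(N+1/2)(|\xi|^2+|\zeta|^2)+2N_*\re\bar\xi\zeta}\\
&=\tr\bigl(\vartheta_N^{1/2}\Dis(\xi)^*\vartheta_N^{1/2}\Dis(\zeta)\bigr).
\end{align*}
The last equality is the characteristic function of the two-mode squeezed
vacuum that purifies $\vartheta_N$. Both sides extend to sesquilinear forms on
the bounded operators that are separately weak-$*$ continuous, and the
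displacements span a weak-$*$ dense subspace. After a shift by $x$, we obtain
\begin{equation}\label{isometry}
\int|\tr O\tau_w|^2\,W(dw|x)=G_{V_N(x)}(O)
\qquad\text{for all bounded }O.
\end{equation}

For a truncation $\N$, monotonicity of $G$ shows that the operators
$\N(\tau_w)$ satisfy (\ref{lift}) for $\N\circ V_N$. So $W\succeq\N\circ V_N$,
and $W\succeq V_N$ in the limit. Hence $L(V_N^n\circ c_n)\le L(W^n\circ c_n)$.
With respect to $\mathcal{CN}(0,E+N_*)^n$, the log-density of $W^n(\cdot|x)$
at $x+z$ is
\[
n\ln(1+E/N_*)+\frac{\sum_i|x_i+z_i|^2}{E+N_*}-\frac{\sum_i|z_i|^2}{N_*}.
\]
Under the power constraint, the last two terms together exceed $n\delta$ with
exponentially small probability, for every $\delta>0$. So Lemma \ref{sim}
applies whenever $C>\ln(1+E/N_*)$.

\emph{Lower bound.} Fix $\epsilon>0$ and $X_0\sim\mathcal{CN}(0,E)$.
Quantize its real and imaginary parts by the same odd function. In this way
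obtain a finitely valued $X\sim P$ with $\Ex|X-X_0|^2\le\epsilon^2$ and
$0<E':=\Ex|X|^2<E$. Restrict $V_N$ to the support of $P$, and let
$W\succeq V_N$ have output $Y$. We claim that
\begin{equation}\label{mmse}
\Ex\bigl|X-\Ex[X|Y]\bigr|^2\le\frac{EN_*}{E+N_*}.
\end{equation}

Let $\Sigma$ be the mean conditional covariance matrix of $X\in\mathbb R^2$
given $Y$. The covariance of $X$ is $(E'/2)\,\mathrm{id}$, and $V_N$ is
covariant under rotations. We may therefore assume that $\Sigma$ is diagonal
and that its larger entry $b$ belongs to the real part. Define
$\nu\in[0,\infty]$ by $1/b=2/E'+1/\nu$.

On $k$ letters put $\Xi=k^{-1/2}\sum_iX_i$. For $0<v<E'$ let
\[
Q_k\ \propto\ w(\Xi)P^k,\qquad w(\Xi)=e^{-(1/v-1/E')|\Xi|^2},\qquad g=\re\Xi .
\]
By symmetry $g$ has mean zero. Since $W^k\succeq V_N^k$, Lemma
\ref{product}(b) gives
\begin{equation}\label{compare}
H_{W^k}(Q_k,g)\ge K(\Delta_k,\rho_k),
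\end{equation}
with $\Delta_k,\rho_k$ as in (\ref{tangent}). We let $k\to\infty$ on both sides.

On the left, with expectations under $P^k$,
\[
H_{W^k}(Q_k,g)=\frac1{\Ex w}\,\Ex\,\frac{\Ex[gw|Y^k]^2}{\Ex[w|Y^k]} .
\]
The inner quotient is a weakly continuous function of the posterior law of
$\Xi$, and it is bounded by $\sup g^2w$. Given $Y^k$, the $X_i$ are independent
and bounded, and their average covariance tends to $\Sigma$ almost surely.
By Lindeberg's theorem the centered posterior tends to the Gaussian law with
covariance $\Sigma$. Its center tends in law to a Gaussian with covariance
$(E'/2)\,\mathrm{id}-\Sigma$. In this limit the two coordinates are
independent, and $\re\Xi$ is observed in additive Gaussian noise of variance
$\nu$. The weight $w$ changes its prior variance to $v/2$. Therefore
\[
H_{W^k}(Q_k,g)\longrightarrow\frac{(v/2)^2}{v/2+\nu}.
\]

On the right, keep only the mode $k^{-1/2}\sum_ia_i$, whose state is
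$V_N(\Xi)$. By the central limit theorem, the images of $\rho_k$ and $\Delta_k$
converge in trace norm to $\vartheta_{N+v}$ and
$\Delta=\Ex[(\re\Xi)V_N(\Xi)]$, where now $\Xi\sim\mathcal{CN}(0,v)$.
So $\liminf K(\Delta_k,\rho_k)\ge K(\Delta,\vartheta_{N+v})$. Test with
\[
O=\frac{c}{4it}\bigl(\Dis(it)-\Dis(-it)\bigr),\qquad c\in\mathbb R,\quad t\to0.
\]
Then $\tr\Delta O\to cv/2$. By (\ref{isometry}) for the noise $N+v$, we also
have $G_{\vartheta_{N+v}}(O)\to c^2(N+v)_*/2$. Optimizing over $c$ gives
$K(\Delta,\vartheta_{N+v})\ge v^2/(2(N+v)_*)$.

Now (\ref{compare}) yields $v+2\nu\le(N+v)_*$. Letting $v\to0$ gives
$2\nu\le N_*$. Thus $\tr\Sigma\le2b\le E'N_*/(E'+N_*)$, which proves
(\ref{mmse}).

By the Gaussian rate-distortion bound, every $W\succeq V_N$ satisfies
\[
\chi(P;W)\ge I(X_0;Y)\ge
\ln\frac{E}{\bigl(\sqrt{EN_*/(E+N_*)}+\epsilon\bigr)^2}.
\]
For any $C<\ln(1+E/N_*)$, a small $\epsilon$ thus gives (\ref{gap}), and we take
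the layers from the proof of Theorem \ref{main}. Since $E'<E$, for small
$\gamma$ their output violates the power constraint with exponentially small
probability. Let $c_n$ send such words to $0$ and leave the others unchanged.
The eavesdropper still decodes the message.
\end{proof}

\subsection{Secrecy Rate}

Let $q=|\X|$ and $C<\ln q$. A $C$-secure sequence on $\M_n=\X^n$ has rate at
most $\ln q-C$. This follows from Fano's inequality when $\Lambda$ reveals the
first $\lfloor nC/\ln q\rfloor$ letters. The failure of transfer occurs
arbitrarily close to this optimal rate.

\begin{corollary}\label{rate}
Let $q$ be a prime power, let $P$ be uniform, and let $\epsilon>0$.

(a) If $0\le C<\min_{W\succeq V}\chi(P;W)$, there is a $C$-secure sequence on
$\X^n$ of rate at least $\ln q-C-\epsilon$ with $L(V^n)=\Omega(n)$.
For pairwise distinct pure states, this covers every $C<\ln q$.

(b) If $q=2$, the output is finite-dimensional and $0\le C<\varphi(\kappa)$,
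these layers can be chosen as mosaics with constant block size.
\end{corollary}

\begin{proof}
(a) Start from the planted layer in Theorem \ref{main}. Use the $n-\ell$ other
positions for a second message, encoded by an independently seeded mosaic of
BIBDs. Let its block size $M$ be the least power of $q$ above $e^{n(C+\delta)}$,
for a small $\delta>0$. Fix $J$, $y$ and the second message. By (\ref{bibd})
and the Cauchy--Schwarz inequality, the law of $\Lambda(X)$ has mean $L^1$
distance at most $(e^{nC}/M)^{1/2}\le e^{-n\delta/2}$ from its law when these
positions are uniform. So the sequence remains $C$-secure. Its rate is at least
$(1-\gamma)\ln q-C-\delta-o(1)$, and the eavesdropper still decodes the first
message. For pure states, the proof of Theorem \ref{ends}(b) shows that the
minimum is $\ln q$.

(b) Choose $C'\in(C,\varphi(\kappa))$, and let $U$ be the product of $k$ uniform
signs. By (\ref{jensen}) and Lemma \ref{product}(a), $\chi(P;W)\le C'$ implies
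$I(U;W^k)\le\varphi^{-1}(C')^k$. Since $\varphi^{-1}(C')<\kappa$, the same lemma
shows that this is below $I(U;V^k)$ for a large even $k$. Choose $R$ strictly
between the two values.

Use the planted layer with $r=1$. For the $\omega_{1,b}$ take the uniform laws
on the blocks of a mosaic of BIBDs on $\mathbb F_2^m$ with block size
$2^{\lceil mR/\ln2\rceil}$. Then (\ref{bibd}) gives (\ref{sampler}), and Lemma
\ref{hide} applies. The decoder applies this mosaic to $m$ parities of $x$, and
the encoder is uniform on its preimages. For a uniform message the parities are
uniform, so the chain rule gives
\[
I(A;Z|S)\ge m\bigl(I(U;V^k)-R\bigr)-\ln2=\Omega(n).
\]
Adding the second message as in (a) again gives a mosaic with constant block
size.
\end{proof}

\section{Further Remark}

Our counterexamples do not concern the mosaics of designs in \cite{BCW}, whose
quantum security is derived from their incidence matrices. They show that such
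an additional analysis is needed for general layers. Between $C(V)$ and
$\Gamma(V)$, classical security alone does not suffice.

The layers of Theorem \ref{main} contain random codebooks and have very long
seeds. Those of Corollary \ref{rate}(b) have seeds of $O(n\ln n)$ bits.
For binary input and finite-dimensional output, the transfer rate restricted to
mosaics lies between $\varphi(\kappa)$ and $C(W_*)$. We do not determine it
beyond the weak-signal limit. We also have no single-letter formula for
$\Gamma(V)$ for general mixed states.

\begin{example}
Let an optical eavesdropper receive $E=0.1$ signal photons and $N=10^{-4}$ noise
photons per mode. Her Holevo capacity is the difference of the entropies of
$\vartheta_{N+E}$ and $\vartheta_N$, about $0.33$ nats. By Theorem \ref{boson},
her transfer rate is about $2.40$ nats. Every $2.4$-secure sequence of layers is
secure against her, with every transmission code obeying the power constraint.
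There is a $2.3$-secure sequence whose messages she can read.
\end{example}

\end{document}
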